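# SUPEREFFICIENT TERMINATION FOR LINEAR PROBLEMS WITH NOISY INFORMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when one method can solve a linear problem, at every element, with cost of smaller order than the minimal cost $\mathrm{MC}^d(\varepsilon)$ of the diameter termination criterion. Suppose that the space is separable, that $\mathrm{MC}^d$ is finite and unbounded, and that evaluations are charged by their number or by their bits. Under the theoretical stopping condition, such a method exists if and only if $\mathrm{MC}^d(\alpha\varepsilon)\le p\,\mathrm{MC}^d(\varepsilon)$ for some $\alpha>1$, $p<1$ and all small $\varepsilon$. This is the condition under which Kacewicz and Plaskota proved the criterion almost optimal. If it fails, no method, even an adaptive one, saves a fixed fraction of the cost at every element. We also settle the question for stopping rules that see only the data, and for power-type costs. For a dual space with weak\* continuous information, the characterization holds for all problems exactly when the space has the Radon–Nikodým property.

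## 1. INTRODUCTION

Suppose that $S(f)$ is to be approximated with error $\varepsilon$, where $S$ is a linear continuous operator and $f$ is an unknown element of a ball $K$. We gather noisy values of linear functionals at $f$, pay for each of them, and must decide when to stop. The *theoretical stopping condition* stops as soon as the true error falls below $\varepsilon$ for good. The *diameter termination criterion* stops when an a priori bound, valid on all of $K$, falls below $\varepsilon$. Denote the minimal cost of the latter by $\mathrm{MC}^d(\varepsilon)$.

Kacewicz and Plaskota [6] compared the two. They constructed almost optimal information, independent of $\varepsilon$, under the following assumption.

(A) *There are $\alpha>1$ and $0<p<1$ such that $\mathrm{MC}^d(\alpha\varepsilon)\le p\,\mathrm{MC}^d(\varepsilon)$ for all small $\varepsilon$.*

They also proved a lower bound for every nonadaptive method and every positive function $h$ with $h(\varepsilon)\to0$. The elements $f$ at which accuracy $h(\varepsilon)\varepsilon$ eventually costs less than $\mathrm{MC}^d(\varepsilon)$ form a set with empty interior. They regarded $h$ as insignificant, and the two conditions as essentially equivalent.

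The function $h$ leaves room for a method whose cost is $o(\mathrm{MC}^d(\varepsilon))$ at *every* $f\in K$. We call such a method *superefficient*, and we ask which problems admit one. The answer turns out to be given by (A) itself.

Null factors like $h$ go back to Trojan's theorem, see Traub et al. [12, Chapter 10]. That theorem was extended to noisy information in [5], and the study of asymptotic cost is continued in [7] and in Plaskota [10]. Pointwise little-$o$ estimates are classical in special cases, such as orthogonal expansions in Hilbert spaces or piecewise polynomial approximation in $C^r$. Superefficiency at every point is also known in nonparametric statistics, see Brown, Low and Zhao [1]. We know of no earlier result that decides the question for general linear problems.

The paper is arranged as follows. Throughout, $\mathrm{MC}^d$ is finite and unbounded, and the cost of precision $\Delta$ is $\Delta^{-q}$ times a nonincreasing slowly varying factor. Unit cost and bit cost have $q=0$. Definitions are given in §2. In §3 we construct, on any separable space, one nonadaptive method that asymptotically performs as if $f$ were known to lie in an arbitrarily small ball (Theorems 3.1 and 3.2). In §4 we prove a lower bound that contains no function $h$ and allows adaptive information (Theorem 4.1). For separable spaces and $q=0$ this gives two characterizations.

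- A superefficient method exists if and only if (A) holds. Otherwise no method saves even a fixed fraction of $\mathrm{MC}^d$ throughout a ball (Theorem 4.2).
- A stopping rule that sees only the data, and is correct at each $f$ for small $\varepsilon$, can achieve the same gain if and only if $\mathrm{MC}^d(\alpha\varepsilon)=o(\mathrm{MC}^d(\varepsilon))$ for some $\alpha>1$ (Theorem 4.3).

For $q>0$, a superefficient method exists if and only if $\varepsilon^q\mathrm{MC}^d(\varepsilon)$ satisfies (A), and the second statement is unchanged. In §5 we show that, for dual spaces with weak\* continuous information, the exact substitute for separability is the Radon–Nikodým property (Theorem 5.1).

Thus, for a problem on a separable space with unit or bit cost and $\mathrm{MC}^d(\varepsilon)\asymp\varepsilon^{-\beta}$, $\beta>0$, the theoretical condition beats the diameter criterion by an unbounded factor at every element. No reliable stopping rule can do so.

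## 2. PRELIMINARIES

All spaces are real. Let $S\ne0$ be a linear continuous operator from a Banach space $F$ to a normed space $G$, and let $K=\{f\in F:\|f\|\le R\}$. Let $\Lambda$ be a class of linear functionals on $F$ of norm at most $1$. An *evaluation* $(L,\Delta)$, where $L\in\Lambda$ and $\Delta\ge0$, returns a number $z$ with $|z-L(f)|\le\Delta$. It costs $c(\Delta)$, where $c:[0,\infty)\to[0,\infty]$ is nonincreasing. We fix $\Delta_0\in(0,1]$ with $c(\Delta_0)>0$, and assume throughout:

(B) *$c(\Delta)=\Delta^{-q}\ell(\Delta)$ for $0<\Delta\le1$, where $q\ge0$, the function $\ell$ is finite and nonincreasing, and $\ell(\Delta/2)/\ell(\Delta)\to1$ as $\Delta\to0^+$.*

Examples are the unit cost $c\equiv1$, the bit cost $\max\{0,\log_2(1/\Delta)\}$, and $\Delta^{-q}$.

A *method* $\mathcal M=(\phi,N,\bar\Delta)$ consists of information $N=[L_1,L_2,\dots]$ from $\Lambda$, precisions $\bar\Delta=[\Delta_1,\Delta_2,\dots]$, and mappings $\phi_n:\mathbb R^n\to G$, $n\ge0$. It does not depend on $\varepsilon$. In an *adaptive* method, $L_i$ and $\Delta_i$ may depend on $z_1,\dots,z_{i-1}$. Data $z$ are *admissible for $f$* if $|z_i-L_i(f)|\le\Delta_i$ for all $i$. The theoretical condition stops after

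$$n(f,z,\varepsilon)=\min\{n\ge0:\|S(f)-\phi_j(z_1,\dots,z_j)\|\le\varepsilon\ \text{ for all } j\ge n\}$$

steps. Its cost is

$$\mathbb C(\mathcal M,f)(\varepsilon)=\sup_z\sum_{i=1}^{n(f,z,\varepsilon)}c(\Delta_i).\tag{2.1}$$

The supremum is over admissible data, and the cost is $+\infty$ if some $n(f,z,\varepsilon)$ is infinite.

For a nonadaptive method, let $e_n(\phi,f)$ be the supremum of $\|S(f)-\phi_n(z_1,\dots,z_n)\|$ over admissible data. In this case (2.1) equals the cost defined in [6] if $\sum_i c(\Delta_i)=+\infty$, and never exceeds it. Our results hold with either definition.

For a finite list $I$ of evaluations, let $c(I)$ be its total cost. For $t>0$ put

$$d(I,t)=2\sup\{\|S(h)\|:\|h\|\le t,\ |L(h)|\le\Delta\text{ for all }(L,\Delta)\in I\},$$

$$M(t,\varepsilon)=\inf\{c(I):d(I,t)\le\varepsilon\}.$$

The minimal diameter criterion cost of [6] is

$$\mathrm{MC}^d(\varepsilon)=M(1,\varepsilon/D),$$

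where $D=D_R\ge1$ is a constant depending on $R$ and on the parameter of the spline algorithm. *We consider only problems for which $\mathrm{MC}^d(\varepsilon)$ is finite for all $\varepsilon>0$ and tends to $+\infty$ as $\varepsilon\to0^+$.* We write $t_k=2^{1-k}$ for $k\ge1$.

**Lemma 2.1.** (i) *For $0<t\le1$ we have $M(t,\varepsilon)\ge t^{-q}M(1,\varepsilon/t)$. In particular, $M(t,\varepsilon)\to+\infty$ as $\varepsilon\to0^+$.*

(ii) *For every $\gamma>0$ there is $k_0$ such that, for all $j\ge0$ and $\varepsilon>0$,*
$$M(t_{k_0+j},\varepsilon)\le2^{j(q+\gamma)}M(1,2^j\varepsilon).$$

*Proof.* Deleting evaluations with $\Delta\ge t$ does not change $d(I,t)$. Multiplying $t$ and all precisions by $\lambda>0$ multiplies $d(I,t)$ by $\lambda$.

(i) Let $d(I,t)\le\varepsilon$. Delete the evaluations with $\Delta\ge t$, and divide the remaining precisions by $t$. The new list $I'$ satisfies $d(I',1)\le\varepsilon/t$. By (B), $c(t\Delta)\ge t^{-q}c(\Delta)$ for $0\le\Delta\le1$. (If $q>0$, then $c(0)=+\infty$.) Hence $c(I)\ge t^{-q}c(I')$.

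(ii) Choose $k_0$ so that $c(\Delta/2)\le2^{q+\gamma}c(\Delta)$ for $0\le\Delta\le t_{k_0}$. If $d(I,1)\le2^j\varepsilon$, then also $d(I,t_{k_0})\le2^j\varepsilon$. Delete the evaluations with $\Delta\ge t_{k_0}$, and divide the remaining precisions by $2^j$. The new list $I'$ satisfies $d(I',t_{k_0+j})\le\varepsilon$ and $c(I')\le2^{j(q+\gamma)}c(I)$. $\square$

The form of (A) appropriate to (B) is the following. Note that $(\mathrm A_0)$ is (A).

$(\mathrm A_q)$ *There are $\alpha>1$ and $0<p<1$ such that $\mathrm{MC}^d(\alpha\varepsilon)\le p\,\alpha^{-q}\mathrm{MC}^d(\varepsilon)$ for all small $\varepsilon$.*

For nonadaptive information $N$, define the seminorm

$$\|f\|_N=\sup\{|L(f)|:L\in\operatorname{span}\{L_1,L_2,\dots\},\ \|L\|\le1\}.$$

Our upper bounds use the following assumption, which holds whenever $F$ is separable.

(S) *For every nonadaptive information $N$ from $\Lambda$, the space $F$ is separable with respect to $\|\cdot\|_N$.*

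Finally, we formalize stopping rules that see only the data. A *procedure* $P$ selects evaluations adaptively, decides from the data whether to stop, and returns an element of $G$ determined by the data. We allow infinite runs, which only strengthens the lower bounds. Let $\operatorname{cost}(P,f)$ be the supremum of the costs of the runs admissible for $f$. We say that $P$ is *$\varepsilon$-correct at $f$* if every such run returns an element within $\varepsilon$ of $S(f)$.

A family $\{P_\varepsilon\}_{\varepsilon>0}$ is *reliable on a set $U$* if, for each $f\in U$, the procedure $P_\varepsilon$ is $\varepsilon$-correct at $f$ for all sufficiently small $\varepsilon$. The threshold may depend on $f$.

## 3. THE CONSTRUCTION OF $\mathcal M^\circ$ AND AN UPPER BOUND

We begin with fixed nonadaptive $N$ and $\bar\Delta$. Write $d_n(t)$ for $d(I,t)$, where $I$ consists of the first $n$ evaluations.

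**Theorem 3.1.** *Suppose that $d_n(1)\to0$ and that $F$ is separable with respect to $\|\cdot\|_N$. Then there is an algorithm $\phi^\circ$ such that, for every $f\in F$ and every $t>0$,*

$$e_n(\phi^\circ,f)\le4\,d_n(t)\quad\text{for all sufficiently large } n.$$

The first step of the proof is a form of Gold's identification by enumeration [3]. The second uses the selection principle of Lepskii [8]. We do not recover $f$ in norm, which would require a norming condition on the functionals, cf. [13].

*Proof.* Let $W_n=\{h\in F:|L_i(h)|\le\Delta_i,\ 1\le i\le n\}$. For $a>0$, homogeneity gives

$$\|S(h)\|\le\tfrac a2\,d_n(t)\quad\text{whenever }\|h\|\le at\text{ and }h\in aW_n.\tag{3.1}$$

*Step 1: one radius.* Fix $t>0$. Let $x_1,x_2,\dots$ be dense in $F$ with respect to $\|\cdot\|_N$. Let $B_j$ be the closed ball, in the original norm, with center $x_j$ and radius $t$. Given $z_1,\dots,z_n$, find the least $j$ for which $B_j$ contains an element $\sigma$ with

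$$|L_i(\sigma)-z_i|\le\Delta_i,\qquad1\le i\le n.$$

Put $\phi^t_n(z_1,\dots,z_n)=S(\sigma)$, or $0$ if there is no such $j$. We claim that, for each $f\in F$,

$$e_n(\phi^t,f)\le2\,d_n(t)\quad\text{for all large }n.\tag{3.2}$$

Choose $J$ with $\|f-x_J\|_N<t$. By the Hahn–Banach theorem, the distance from $f-x_J$ to $\bigcap_{i\le n}\ker L_i$ is at most $\|f-x_J\|_N$. So $B_J$ contains an element at which $L_1,\dots,L_n$ take the same values as at $f$. For all data admissible for $f$, the selected index therefore exists and is at most $J$.

Call $j$ *persistent* if $B_j$ meets $f+2W_m$ for every $m$. The sets $W_m$ decrease, so there is $n_0$ such that no nonpersistent $B_j$ with $j\le J$ meets $f+2W_{n_0}$. The selected element $\sigma$ lies in $f+2W_n$. Hence, for $n\ge n_0$, the selected index $j$ is persistent, whatever the admissible data are.

For $m\ge n$ choose $u_m\in B_j\cap(f+2W_m)$. Then $\|\sigma-u_m\|\le2t$ and $\sigma-u_m\in4W_n$. By (3.1) with $a=4$,

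$$\|S(\sigma)-S(u_m)\|\le2\,d_n(t).$$

The elements $u_m-f$ are bounded and lie in $2W_m$. Since $d_m(1)\to0$, (3.1) shows that $S(u_m)\to S(f)$. This proves (3.2).

*Step 2: all radii.* Given $z_1,\dots,z_n$ with $n\ge1$, let $H_k\subset G$ be the closed ball with center $\phi_n^{t_k}(z_1,\dots,z_n)$ and radius $2d_n(t_k)$. Let $\kappa\le n$ be the largest index with $H_1\cap\dots\cap H_\kappa\ne\emptyset$. Let $\phi_n^\circ(z_1,\dots,z_n)$ be a point of this intersection, and put $\phi_0^\circ=0$.

Fix $f$ and $t$, and take $k$ with $t_k\le t$. By (3.2), for large $n$ and all admissible data we have $S(f)\in H_1\cap\dots\cap H_k$. Then $\kappa\ge k$, so $H_k$ contains both $S(f)$ and the output. The error is at most $4d_n(t_k)\le4d_n(t)$. $\square$

For exact information we have $d_n(t)=t\,d_n(1)$. So, on any separable Banach space and for any exact nonadaptive information with $d_n(1)\to0$, one algorithm has error $o(d_n(1))$ at every element.

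We now construct information that serves all radii and all accuracies at once. For $1\le k\le m$ put

$$\delta_{k,m}=\inf\{d(I,t_k):c(I)\le2^m/k^2\}.$$

This number is positive by Lemma 2.1(i). Choose a list $I_{k,m}$ with

$$c(I_{k,m})\le2^m/k^2,\qquad d(I_{k,m},t_k)\le2\delta_{k,m}.$$

Let stage $m$ consist of $I_{1,m},\dots,I_{m,m}$. Concatenating the stages $m=1,2,\dots$ defines $N^\circ$ and $\bar\Delta^\circ$. For this information let

$$n_k(\varepsilon)=\min\{n\ge0:d_n(t_k)\le\varepsilon/4\}.$$

**Theorem 3.2.** *Let* (S) *hold. There is a nonadaptive method $\mathcal M^\circ=(\phi^\circ,N^\circ,\bar\Delta^\circ)$ such that, for every $k\ge1$, every $f\in F$ and all sufficiently small $\varepsilon$, we have $e_j(\phi^\circ,f)\le\varepsilon$ for all $j\ge n_k(\varepsilon)$, and*

$$\mathbb C(\mathcal M^\circ,f)(\varepsilon)\le\sum_{i=1}^{n_k(\varepsilon)}c(\Delta_i^\circ)\le8k^2M(t_k,\varepsilon/8).\tag{3.3}$$

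*Proof.* The first $m$ stages cost at most $\sum_{l\le m}2^l\pi^2/6<2^{m+2}$. Let $m$ be the least integer with $2^m>k^2M(t_k,\varepsilon/8)$. For small $\varepsilon$ we have $m\ge k$, by Lemma 2.1(i). Moreover $\delta_{k,m}\le\varepsilon/8$, so $d(I_{k,m},t_k)\le\varepsilon/4$. Thus step $n_k(\varepsilon)$ is reached by the end of stage $m$, at a cost below

$$2^{m+2}\le8k^2M(t_k,\varepsilon/8).$$

This is the second inequality in (3.3).

The case $k=1$ shows that $d_n(1)\to0$, so Theorem 3.1 supplies $\phi^\circ$. Each initial segment of the information has finite cost. Hence $d_n(t_k)>0$ for all $n$, by Lemma 2.1(i), and $n_k(\varepsilon)\to\infty$ as $\varepsilon\to0^+$. For small $\varepsilon$ and all $j\ge n_k(\varepsilon)$, Theorem 3.1 gives $e_j(\phi^\circ,f)\le4d_j(t_k)\le\varepsilon$. The first inequality in (3.3) follows. $\square$

Let $\gamma$ and $k_0$ be as in Lemma 2.1(ii), and let $k=k_0+j$. Since $D\ge1$, the bound in (3.3) satisfies

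$$8k^2M(t_k,\varepsilon/8)\le8(k_0+j)^2\,2^{j(q+\gamma)}\,\mathrm{MC}^d(2^{j-3}\varepsilon).\tag{3.4}$$

## 4. LOWER BOUNDS

We first show that a bound on the theoretical cost yields a reliable family. One lower bound then covers both kinds of termination.

**Lemma 4.1.** *Let $\mathcal M$ be a method, possibly adaptive, and let $T:(0,\infty)\to[0,\infty)$. Suppose that, for each $f\in U$, we have $\mathbb C(\mathcal M,f)(\varepsilon)\le T(\varepsilon)$ for all small $\varepsilon$. Then there is a family reliable on $U$ in which every run of $P_\varepsilon$ costs at most $T(\varepsilon)$.*

*Proof.* Let $P_\varepsilon$ follow $\mathcal M$ until the next evaluation would raise the total cost above $T(\varepsilon)$, and then return the current approximation. If this never happens, let it return the limit of the approximations, or $0$ if there is no limit.

Let $f\in U$ and $\mathbb C(\mathcal M,f)(\varepsilon)\le T(\varepsilon)$. A finite admissible run of length $n$ extends, by exact values, to an infinite admissible sequence $z$. The first $n+1$ evaluations cost more than $T(\varepsilon)$, so $n(f,z,\varepsilon)\le n$ and the error is at most $\varepsilon$. Along an infinite admissible run, the approximations converge to $S(f)$, because the theoretical cost at $f$ is finite for all small accuracies. $\square$

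The next proof is a gliding hump argument, as is that of Trojan's theorem. No regularity of the procedures is assumed, and (S) is not used.

**Theorem 4.1.** *Let $\{P_\varepsilon\}$ be reliable on an open ball $U\subset F$. Then there are $f\in U$, $t\in(0,1]$ and $C_0<\infty$ such that, for all sufficiently small $\varepsilon$,*

$$\operatorname{cost}(P_\varepsilon,f)\ge M(t,8\varepsilon)-C_0.$$

*Consequently, with $\alpha=8D/t$ and for all sufficiently small $\varepsilon$,*

$$\operatorname{cost}(P_\varepsilon,f)\ge(8D)^{-q}\alpha^q\,\mathrm{MC}^d(\alpha\varepsilon)-C_0.\tag{4.1}$$

*Proof.* Inequality (4.1) follows from the first assertion and Lemma 2.1(i). Suppose that the first assertion is false. We construct elements $f_m\in U$, numbers $\tau_m>0$, and finite lists $E_m$ of exact evaluations $(L,0)$ with $c(E_m)<\infty$. Let $f_1$ be the center of $U$, let $E_1$ be empty, and let $\tau_1\le\Delta_0$ be smaller than the radius of $U$.

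Given $f_m$, $\tau_m$ and $E_m$, our supposition and reliability provide $\varepsilon_m\le1/m$ such that $P_{\varepsilon_m}$ is $\varepsilon_m$-correct at $f_m$ and

$$\operatorname{cost}(P_{\varepsilon_m},f_m)+c(E_m)<M(\tau_m,8\varepsilon_m).\tag{4.2}$$

Run $P_{\varepsilon_m}$ on the exact values at $f_m$. Let $J_m$ be the resulting list of evaluations, possibly infinite, and let $g_m$ be the output.

The run has finite cost, so only finitely many of its evaluations have $\Delta\le\Delta_0$. The others impose no constraint on elements of norm at most $\tau_m$. By (4.2) there is therefore $h_m$ with

$$\|h_m\|\le\tau_m,\qquad\|S(h_m)\|>4\varepsilon_m,\qquad|L(h_m)|\le\Delta\ \text{ for all }(L,\Delta)\in J_m\cup E_m.$$

Put $f_{m+1}=f_m+h_m/2$. Since $\|S(f_m)-g_m\|\le\varepsilon_m$, we have $\|S(f_{m+1})-g_m\|>\varepsilon_m$.

Obtain $E_{m+1}$ by adding to $E_m$ the exact evaluations of $J_m$. Choose $0<\tau_{m+1}\le\tau_m/2$ so small that

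$$\|S\|\,\tau_{m+1}<\|S(f_{m+1})-g_m\|-\varepsilon_m,\tag{4.3}$$

and that $\tau_{m+1}\le\Delta/2$ for every positive precision $\Delta$ occurring in $J_m$. This is possible because those precisions are bounded away from zero.

All $f_m$ lie within $\tau_1$ of $f_1$. They converge to some $f\in U$, and $\|f-f_m\|\le\tau_m$. Let $(L,\Delta)\in J_m$. If $\Delta>0$, then

$$|L(f-f_m)|\le\Delta/2+\tau_{m+1}\le\Delta.$$

If $\Delta=0$, then $L(h_l)=0$ for all $l\ge m$, so $L(f)=L(f_m)$. Hence the $m$th run is admissible for $f$. But (4.3) gives $\|S(f)-g_m\|>\varepsilon_m$ for every $m$, which contradicts reliability at $f$. $\square$

We can now answer the question posed in §1.

**Theorem 4.2.** *Let* (S) *hold; for instance, let $F$ be separable. The following are equivalent.*

(i) *Condition $(\mathrm A_q)$ holds.*

(ii) *Some nonadaptive method satisfies $\mathbb C(\mathcal M,f)(\varepsilon)=o(\mathrm{MC}^d(\varepsilon))$ for every $f\in F$.*

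(iii) *There are a method $\mathcal M$, possibly adaptive, an open ball $U\subset K$, and a number $0<\eta<(8D)^{-q}$ such that, for each $f\in U$,*
$$\mathbb C(\mathcal M,f)(\varepsilon)\le\eta\,\mathrm{MC}^d(\varepsilon)\quad\text{for all small }\varepsilon.$$

*The implication* (iii)$\Rightarrow$(i) *holds without* (S).

*Proof.* (i)$\Rightarrow$(ii). Define $\gamma>0$ by $p=\alpha^{-2\gamma}$. For $a\ge1$, apply $(\mathrm A_q)$ a total of $\lfloor\log_\alpha a\rfloor$ times. Since $\mathrm{MC}^d$ is nonincreasing, we obtain

$$\mathrm{MC}^d(a\varepsilon)\le(\alpha/a)^{q+2\gamma}\,\mathrm{MC}^d(\varepsilon)\quad\text{for small }\varepsilon.$$

Take $a=2^{j-3}$ with $j\ge3$. By (3.3) and (3.4), for every $f\in F$,

$$\limsup_{\varepsilon\to0^+}\frac{\mathbb C(\mathcal M^\circ,f)(\varepsilon)}{\mathrm{MC}^d(\varepsilon)}\le8(8\alpha)^{q+2\gamma}(k_0+j)^2\,2^{-j\gamma}.$$

The method $\mathcal M^\circ$ does not depend on $j$, so we may let $j\to\infty$.

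(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Apply Lemma 4.1 with $T=\eta\,\mathrm{MC}^d$, and then (4.1). For some $\alpha>1$ and all small $\varepsilon$,

$$\alpha^q\,\mathrm{MC}^d(\alpha\varepsilon)\le(8D)^q\big(\eta\,\mathrm{MC}^d(\varepsilon)+C_0\big).$$

Since $\mathrm{MC}^d(\varepsilon)\to+\infty$, condition $(\mathrm A_q)$ holds with any $p$ strictly between $(8D)^q\eta$ and $1$. $\square$

For $q=0$, any $\eta<1$ is allowed in (iii). So if an adaptive method saves one percent of $\mathrm{MC}^d$ throughout some small ball, then a nonadaptive method saves an unbounded factor on the whole space. The gain is not uniform in $f$, so there is no conflict with the lower bound of [6].

For rules that see only the data, the threshold is higher.

**Theorem 4.3.** (i) *Let* (S) *hold. A family reliable on $K$, with $\operatorname{cost}(P_\varepsilon,f)=o(\mathrm{MC}^d(\varepsilon))$ for every $f\in K$, exists if and only if*

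$$\mathrm{MC}^d(\alpha\varepsilon)=o(\mathrm{MC}^d(\varepsilon))\quad\text{for some }\alpha>1.\tag{4.4}$$

(ii) *If $\mathrm{MC}^d(\varepsilon)=O(\mathrm{MC}^d(2\varepsilon))$, then every family reliable on $K$ satisfies*

$$\liminf_{\varepsilon\to0^+}\frac{\operatorname{cost}(P_\varepsilon,f)}{\mathrm{MC}^d(\varepsilon)}>0$$

*on a dense subset of $K$.*

*Proof.* Necessity in (i) follows from (4.1). So does (ii), on applying (4.1) to an arbitrary open ball in $K$.

Conversely, assume (4.4). Take $\gamma=1$ in Lemma 2.1(ii), choose $j$ with $2^{j-3}\ge\alpha$, and put $k=k_0+j$. Let $P_\varepsilon$ follow $\mathcal M^\circ$ and stop after $n_k(\varepsilon)$ steps. By Theorem 3.2 this family is reliable on $F$. By (3.3) and (3.4), its cost is $O(\mathrm{MC}^d(\alpha\varepsilon))=o(\mathrm{MC}^d(\varepsilon))$. $\square$

## 5. NONSEPARABLE SPACES

Many nonseparable spaces of numerical analysis are dual spaces $F=Y^*$, and the usual information is weak\* continuous, that is, $\Lambda\subset Y$. We use the equivalence of the following three properties; see Stegall [11], Namioka and Phelps [9], and [2, Chapter I, §5].

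(a) $Y^*$ has the Radon–Nikodým property.

(b) Every separable subspace of $Y$ has a separable dual.

(c) Every nonempty bounded subset of $Y^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.

**Theorem 5.1.** *Fix a cost function satisfying* (B), *and let $F=Y^*$.*

(i) *If $F$ has the Radon–Nikodým property, then every problem on $F$ with $\Lambda\subset Y$ that satisfies $(\mathrm A_q)$ has a nonadaptive superefficient method.*

(ii) *If $F$ fails this property, there are $S:F\to c_0$ and $\Lambda\subset Y$ with $\mathrm{MC}^d(\varepsilon)\asymp\varepsilon^{-(q+1)}$, so that $(\mathrm A_q)$ holds, for which no method, even an adaptive one, is superefficient.*

We need a variant of the tree construction of Stegall [11].

**Lemma 5.1.** *Suppose that $F=Y^*$ fails the Radon–Nikodým property. Let $\pi(i)\in\{0,\dots,i-1\}$ be given for each $i\ge1$. Then there are $\psi_i\in Y$ and $y_i\in F$ such that $\|\psi_i\|\le1$, $\psi_i(y_i)=1$, $\psi_i(y_j)=0$ for $i\ne j$, and the sequence defined by*

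$$x_0=0,\qquad x_i=x_{\pi(i)}+y_i$$

*is bounded.*

*Proof.* By (c) and scaling, there is a nonempty bounded set $A\subset F$ all of whose nonempty relatively weak\* open subsets have diameter greater than $10$. Choose $a_0\in A$. Suppose that $a_j$, $y_j$ and $\psi_j$ have been chosen for $j<i$, and let $E=\operatorname{span}\{y_1,\dots,y_{i-1}\}$.

Take a finite subset $Z$ of the unit ball of $Y$ that contains $\psi_1,\dots,\psi_{i-1}$ and satisfies $\max_{\psi\in Z}|\psi(e)|\ge\|e\|/2$ for all $e\in E$. Let $Z^\perp\subset F$ be its annihilator. The distance to $Z^\perp$ is a continuous function of the finitely many values $\psi(\cdot)$, $\psi\in Z$. Hence

$$\{a\in A:\operatorname{dist}(a-a_{\pi(i)},Z^\perp)<2^{-i}\}$$

is a relatively weak\* open neighborhood of $a_{\pi(i)}$. It contains some $a_i$ with $\|a_i-a_{\pi(i)}\|>5$. Choose $y_i\in Z^\perp$ within $2^{-i}$ of $a_i-a_{\pi(i)}$. Then $\|y_i\|>4$, and for $e\in E$,

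$$\|y_i-e\|\ge\max\{\|e\|/2,\ \|y_i\|-\|e\|\}\ge\|y_i\|/3>4/3.$$

The subspace $E$ is weak\* closed. So there is $\psi_i\in Y$ with $\|\psi_i\|\le1$ that vanishes on $E$ and satisfies $\psi_i(y_i)=1$.

Finally, telescoping gives $\|x_i-(a_i-a_0)\|\le1$ for every $i$. $\square$

*Proof of Theorem 5.1.* (i) The seminorm $\|f\|_N$ is the norm of the restriction of $f$ to the separable subspace of $Y$ spanned by $N$. Thus (b) implies (S), and Theorem 4.2 applies.

(ii) Let $\nu$ map the nonnegative integers to themselves, satisfy $\nu(k)\le k$, and take every value infinitely often. Call $\{i:2^k\le i<2^{k+1}\}$ the $k$th *block*, and put $\pi(i)=\nu(k)$ on this block. Apply Lemma 5.1. With $\beta=q+1$, define

$$\Lambda=\{\psi_i:i\ge1\},\qquad S(f)=\big(i^{-1/\beta}\psi_i(f)\big)_{i\ge1}\in c_0.$$

Choose $\delta\in(0,\Delta_0]$ such that $\delta\|x_i\|\le R$ and $\delta\|y_i\|\le1$ for all $i$. Call an evaluation *sharp* if $\Delta<\delta$. Each sharp evaluation costs at least $c(\delta)>0$.

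We first find the order of $\mathrm{MC}^d$. Evaluating $\psi_i$ with precision $(i/n)^{1/\beta}$ for $i\le n$ gives $d(I,1)\le2n^{-1/\beta}$. By (B), $c(\Delta)=O(\Delta^{-q-1/2})$ on $(0,1]$, so this list costs $O(n)$. Conversely, testing with $h=\delta y_i$ shows that a list with $d(I,1)\le\varepsilon$ evaluates $\psi_i$ sharply for every $i<(2\delta/\varepsilon)^\beta$. Hence $\mathrm{MC}^d(\varepsilon)\asymp\varepsilon^{-\beta}$.

Suppose that a superefficient method exists, and fix $0<\eta<\frac12c(\delta)(\delta/2)^\beta$. Lemma 4.1 gives a family reliable on $K$ in which every run of $P_\varepsilon$ costs at most $\eta\varepsilon^{-\beta}$. Put

$$\varepsilon(k)=\tfrac\delta2\,2^{-(k+1)/\beta}.$$

A run of $P_{\varepsilon(k)}$ then contains fewer than $2^k$ sharp evaluations.

Let $i_0=0$. Given $i_m$, put $f_m=\delta x_{i_m}\in K$. Choose $k=k_m$ with $\nu(k)=i_m$, and so large that

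- $P_{\varepsilon(k)}$ is $\varepsilon(k)$-correct at $f_m$;
- $2^k$ exceeds every index evaluated sharply in the runs of the earlier steps.

Run $P_{\varepsilon(k)}$ on the exact values at $f_m$, and call the output $g_m$. Choose $i_{m+1}$ in the $k$th block so that $\psi_{i_{m+1}}$ is not evaluated sharply in this run. Then $\pi(i_{m+1})=i_m$, so $i_{m+1}>i_m$ and $f_{m+1}=f_m+\delta y_{i_{m+1}}$.

Let $f\in K$ be a weak\* cluster point of $\{f_m\}$. By biorthogonality, $\psi_i(f-f_m)$ equals $\delta$ for $i\in\{i_{m+1},i_{m+2},\dots\}$, and equals $0$ otherwise. None of these indices is evaluated sharply in the $m$th run, so that run is admissible for $f$. However,

$$\|S(f)-g_m\|\ge\delta\,i_{m+1}^{-1/\beta}-\varepsilon(k_m)>\varepsilon(k_m).$$

Since $k_m\to\infty$, this contradicts reliability at $f$. $\square$

We close with two examples. The first is the problem considered in [6].

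**Example 1.** Let $F=C^r([0,1]^s)$, normed by the largest supremum norm of the derivatives of order at most $r$, and let $R=1$. We approximate $f$ uniformly from noisy function values, with the bit cost. By [4],

$$\mathrm{MC}^d(\varepsilon)\asymp\varepsilon^{-s/r}\log_2(1/\varepsilon).$$

Theorem 4.2 gives a method whose theoretical cost is of smaller order at every $f$. Theorem 4.3 shows that no reliable family has this property.

Now replace $C^r$ by $W^r_\infty$, with the same norm. The order of $\mathrm{MC}^d$ is unchanged: the lower bound is inherited, and piecewise polynomial interpolation gives the upper bound. Yet no method is superefficient.

Indeed, otherwise Lemma 4.1 gives, for any $\eta>0$, a reliable family whose runs contain at most $\eta\varepsilon^{-s/r}$ evaluations with $\Delta<3\varepsilon$, for small $\varepsilon$. Call these evaluations sharp. There is a constant $b$ such that, for small $\varepsilon$, an open cube of side $b\varepsilon^{1/r}$ supports a smooth bump of height $3\varepsilon$ and norm at most $1$. Take $\eta=b^{-s}/4$.

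Start from $f_0=0$. At step $m$, choose $\varepsilon_m$ small enough that $P_{\varepsilon_m}$ is $\varepsilon_m$-correct at $f_m$, and run it on the exact values. We let the $\varepsilon_m$ decrease so fast that the cubes chosen below have total volume less than $1/2$. If $\varepsilon_m$ is small enough, a volume count gives an open grid cube of side $b\varepsilon_m^{1/r}$ that misses the earlier cubes and all sharp points of this run and the earlier runs. Add a bump on this cube to obtain $f_{m+1}$.

The sum $f$ of all the bumps lies in the unit ball of $W^r_\infty$. We have $\|f-f_m\|_\infty=3\varepsilon_m$, and $f=f_m$ at the sharp points of the $m$th run. So that run is admissible for $f$ and has error at least $2\varepsilon_m$, contradicting reliability. $\square$

**Example 2.** Let $F=G=c_0$ and $S(f)=(i^{-1/\beta}f_i)_{i\ge1}$, where $\beta>0$. Let $\Lambda$ consist of the coordinate functionals, and let $c(\Delta)=\Delta^{-q}$ with $q>0$. Then

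$$M(1,\varepsilon)=(2/\varepsilon)^q\sum_{i<(2/\varepsilon)^\beta}i^{-q/\beta}.$$

This has order $\varepsilon^{-\beta}$ if $\beta>q$, order $\varepsilon^{-q}\log(1/\varepsilon)$ if $\beta=q$, and order $\varepsilon^{-q}$ if $\beta<q$. Condition (A) holds in all three cases, but a superefficient method exists only when $\beta>q$. So $(\mathrm A_q)$ cannot be replaced by (A) when $q>0$. $\square$

*Remark.* The construction of $N^\circ$ and $\bar\Delta^\circ$ uses neither (A) nor (S). The second inequality in (3.3), with $k=1$, shows that the diameter criterion applied to this information costs at most $8\,\mathrm{MC}^d(\varepsilon/2)$ for small $\varepsilon$. Thus (A) is not needed for the existence of almost optimal $\varepsilon$-independent information, which is the purpose it serves in [6]. For separable spaces and $q=0$, it is instead the exact condition for the theoretical stopping condition to beat the diameter criterion by an unbounded factor at every element. As in [6], the algorithms are idealized and only the cost of information is counted. $\square$
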